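# Mixed Integer Bilevel Optimization with a Perturbed Follower: Exact Polynomial-Size Formulations for a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed integer bilevel linear optimization problems in which the follower has $n$ binary variables and a fixed number $m$ of constraints. The leader may change the right-hand sides and switch off any of the follower's variables. These problems are $\Sigma_2^p$-hard already for $m=1$, so they cannot be efficiently reformulated as single-level mixed integer linear programs (MILPs) unless the polynomial hierarchy collapses. We prove that this obstruction disappears when all but one of the follower's $m+1$ rows (objective and constraints) receive random noise of inverse-polynomial relative size. With high probability, the perturbed problem has an explicit, exact MILP formulation of polynomial size, even if the leader's data are chosen after the noise is seen. The main step is a smoothed bound on Pareto sets that holds for all subinstances at once. We show that the *largest* Pareto set, over all $2^n$ sets of available variables, has polynomial expected size. Finally, we show that the reformulation result fails, unless the polynomial hierarchy collapses, once the follower has additional unperturbed constraints linking pairs of variables.

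## 1 Introduction

In a bilevel optimization problem, a leader commits to a decision and a follower responds by solving an optimization problem that depends on it. When the follower solves a linear program, duality turns the problem into a single-level MILP. When the follower's variables are binary, the problem is $\Sigma_2^p$-hard even with a single knapsack constraint [9]. This is the standard reason not to expect a compact exact reformulation [23].

Shi, Prokopyev and Ralphs [21] proposed to give up exactness. They require the follower's solution to be optimal only within Hamming distance $k$, which gives a polynomial-size MILP relaxation for each fixed $k$. On their randomly generated knapsack interdiction instances, which have one to five follower constraints, the bound for $k=3$ was often exact. Their experiments raise a basic question: when the follower has few constraints, is the absence of compact exact formulations typical, or does it depend on carefully tuned coefficients?

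We show that it depends on tuned coefficients. We work in the framework of smoothed analysis [22], in which an arbitrary instance is subjected to a small random perturbation.

### 1.1 Formal Setting

We study the problem

$$\eta^*=\max\{\alpha^1x+\alpha^2y:\ x\in\mathcal X,\ y\in\mathcal R(x)\},\tag{BP}$$

where the follower's feasible region and reaction set are

$$\mathcal S(x)=\{y\in\{0,1\}^n:\ Ax+Gy\le d,\ y\le u\},\qquad \mathcal R(x)=\arg\max\{\beta y:\ y\in\mathcal S(x)\}.$$

Here $u\in\{0,1\}^n$ is a designated subvector of $x$ that specifies which variables are available to the follower. The matrix $G$ has $m\ge1$ rows, and the bounds $y\le u$ are not counted in $m$. The leader can also force a variable to one, by switching it off and accounting for it in $A$ and $\alpha^1$.

We write $\mathcal F=\{(x,y):x\in\mathcal X,\ y\in\mathcal R(x)\}$ and call $(\mathcal X,A,d,\alpha^1,\alpha^2)$ the *leader's data*. The numbers of leader's variables and constraints are unrestricted.

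**Assumption 1.** *The data are rational, and $A,G,d,\beta$ are integral. The set $\mathcal X$ consists of the points of a polytope at which certain coordinates are integers. These include the coordinates of $u$ and all coordinates with a nonzero column in $A$.*

It is useful to let the leader choose among several versions of an item, such as the same item at different prices. We therefore fix a partition of $\{1,\dots,n\}$ into *groups*. A set of indices is *admissible* if it contains at most one index from each group.

**Assumption 2.** *For every $x\in\mathcal X$, the support of $u$ is admissible.*

In the basic case all groups are singletons, and Assumption 2 is vacuous.

**Additional notation.** Let $[n]=\{1,\dots,n\}$. For $J\subseteq[n]$, let $\mathcal B_J$ be the set of binary vectors with support in $J$. The vector $y_J$ agrees with $y$ on $J$ and is zero elsewhere. The dimension of a set is that of its affine hull. Vector inequalities, including strict ones, hold in every component. Logarithms are to base 2, and $H$ denotes Shannon entropy.

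### 1.2 Related Work

Caprara, Carvalho, Lodi and Woeginger [9] proved that three variants of the bilevel knapsack problem, including knapsack interdiction, are $\Sigma_2^p$-complete. Deineko and Woeginger [11] proved the same for the interval min–max regret knapsack problem. Positive results include reformulations of pseudopolynomial size based on dynamic programming [7], algorithms in fixed dimension [14], and approximation algorithms for interdiction [10]. Battista and Ralphs [2] extend the hierarchy of [21] to general mixed integer followers. Approximating the follower's problem does not in general approximate (BP), since a nearly optimal reaction may have a very different value for the leader.

For single-level problems, Beier and Vöcking [4] showed that a perturbed knapsack instance has polynomially many Pareto-optimal solutions in expectation. The algorithm of Nemhauser and Ullmann [19] therefore solves it in expected polynomial time; see also [3, 5]. Röglin and Teng [20] treated several perturbed rows. For one arbitrary row and $m$ rows with densities at most $\phi$, Moitra and O'Donnell [17] proved the bound $O_m(n^{2m}\phi^{m(m+1)/2})$. Brunsch and Röglin [8] refined this bound and estimated higher moments. Goyal and Rademacher [13] gave a lower bound of order $n^m$ for $m+1$ random rows.

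These upper bounds concern a feasible set that is fixed *before* the noise is drawn. In (BP), the leader chooses among exponentially many feasible sets *afterwards*. Example 2 shows why a union bound does not bridge this gap. Theorem 3 shows that, for some followers, single-level smoothed tractability does not carry over at all. To our knowledge, no polynomial bound holding simultaneously for all subinstances has been published.

### 1.3 Overview

Section 2 introduces the perturbation model and summarizes the results. Section 3 proves the bound on Pareto sets, and Section 4 derives the MILP formulation. Section 5 shows that additional constraints linking the follower's variables restore hardness.

## 2 Bilevel Optimization With a Perturbed Follower

Let $C$ be the $(m+1)\times n$ matrix whose row $0$ is $-\beta$ and whose remaining rows are those of $G$. We write $C^j$ for its $j$th column.

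**Definition 1.** *Let $\phi\ge1$. The random matrix $C$ is* $\phi$-smooth *if one of its rows, denoted $\gamma$, is deterministic and the other rows form the matrix $\lfloor D\,\Xi\rfloor$, rounded entrywise. Here $D$ is any deterministic positive integer, and $\Xi$ is a random $m\times n$ matrix such that*

*(i) each column of $\Xi$ has a density on $[-1,1]^m$ that is bounded by $\phi^m$;*

*(ii) the submatrices of $\Xi$ belonging to the different groups are mutually independent.*

For example, start with any $\beta$ and any integer matrix $G$ whose entries have absolute value at most a positive integer $W$. Given $\sigma\in(0,1]$, add to each entry of $G$ an independent uniform integer from $\{0,\dots,\lceil\sigma W\rceil-1\}$. The result is $(2/\sigma)$-smooth with $D=2W$. The number $W$ may be exponentially large.

The deterministic row need not be the objective. For $m=1$, it suffices to perturb either the profits or the weights. If $\gamma$ is random but independent of $\Xi$, our results apply after conditioning on it.

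**Definition 2.** *For $J\subseteq[n]$, let $\pi(J)$ be the number of componentwise minimal vectors in $\{Cy:y\in\mathcal B_J\}$. The* hereditary Pareto number *of $C$ is*

$$\Pi(C)=\max\{\pi(J):\ J\text{ admissible}\}.$$

Theorem 1 shows that every $\phi$-smooth matrix satisfies

$$\mathbb E\,\Pi(C)\le(4\phi)^{O(m^2)}\,n^{O(m)},$$

and it bounds all higher moments as well. Up to constant factors in the exponents, the worst subinstance thus obeys the bound known for a single fixed instance. By [13], the exponent of $n$ is optimal up to a constant factor.

Theorem 2 gives the consequence for (BP). For fixed $m$ and polynomially bounded $\phi$, an explicit MILP of polynomial size describes $\mathcal F$ exactly with high probability, for all choices of the leader's data at once. Exactness always refers to the perturbed instance.

**Example 1.** Knapsack interdiction with $m$ follower constraints has the form (BP). The vector $\mathbf 1-u$ marks the interdicted items, $\alpha^1=0$, and $\alpha^2=-\beta$.

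The interval min–max regret knapsack problem also has this form. Item $j$ has weight $w_j$ and a profit in $[p_j^-,p_j^+]$. The regret of a packing $\bar x$ is largest when the packed items have their lower profits and the others their upper profits. We create a group of two variables for each item. Both have weight $w_j$, their profits are $p_j^-$ and $p_j^+$, and their availabilities are $\bar x_j$ and $1-\bar x_j$. The leader maximizes $p^-\bar x-\beta y$ over feasible packings $\bar x$. When the weights are perturbed, the two columns of a group share their noise, and the leader's constraint depends on it. Our model allows both features. ■

### 2.1 Two Approaches That Do Not Suffice

One might try to apply a tail bound to each $\pi(J)$ and sum over $J$. The tails are too heavy for this.

**Example 2.** Take $t$ items with profits $2^1,\dots,2^t$ and independent weights uniform on $[0,1]$, rounded sufficiently finely. With probability $2^{-t(t+1)}$, the $j$th weight lies in $[2\cdot4^{j-t-1},3\cdot4^{j-t-1}]$ for every $j$. In that case both sequences are superincreasing, and all $2^t$ solutions are Pareto-optimal. Thus a general bound of the form $\Pr[\pi(J)\ge T]\le2^{-n}$ requires $T=2^{\Omega(\sqrt n)}$. ■

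One might instead hope that noise makes a low level of the hierarchy of [21] exact for every leader. Let $\eta_k^*$ be the value of (BP) when $y\in\mathcal S(x)$ need only be optimal among the points of $\mathcal S(x)$ within Hamming distance $k$.

**Proposition 1.** *Let $m=1$, let the groups be singletons, and let $D\ge n$. Suppose all profits and weights are independent copies of $\lfloor D\xi\rfloor$, with $\xi$ uniform on $[0,1]$. With probability tending to one, there are leader's data such that $\eta_k^*>\eta^*$ for $k=\lfloor n^{1/3}/8\rfloor$.*

*Proof.* Call an item small if both of its underlying uniform variables lie in $[n^{-1/3}/2,\,n^{-1/3}]$, and large if both lie in $[1/2,1]$. The number of small items is binomial with mean $n^{1/3}/4$. Hence, with probability tending to one, there are $k$ small items and a large item.

Let the leader's only decision make exactly these $k+1$ items available and set the capacity to the weight of the large item. Let $\alpha^1=0$ and $\alpha^2=-\beta$. For large $n$ the small items have positive weights, and their total weight and total profit are each at most $D/8<\lfloor D/2\rfloor$. Packing all of them is therefore feasible. The only better solution is the large item alone, which is at distance $k+1$. ■

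## 3 A Bound for All Decisions of the Leader

Throughout this section, $C$ is $\phi$-smooth and $\xi^1,\dots,\xi^m$ are the rows of $\Xi$.

A large Pareto set contains many solutions that are nearly tied in every random row. We call such a family a cluster. We first show that clusters are very unlikely to have high dimension relative to the number of variables they involve. We then show that, in the absence of high-dimensional clusters, the members of a large cluster can be recombined into a much larger one. Repeating this step would produce more than $2^n$ binary vectors.

**Definition 3.** *Let $J$ be admissible and $\varepsilon>0$. A nonempty set $N\subseteq\mathcal B_J$ is an* $\varepsilon$-cluster on $J$ *if there are $b\in\mathbb R$ and $\tau\in\mathbb R^m$ such that*

*(i) every $y\in N$ satisfies $\gamma y\le b$ and $\|\Xi y-\tau\|_\infty\le\varepsilon$;*

*(ii) no $z\in\mathcal B_J$ satisfies both $\gamma z\le b$ and $\Xi z<\tau$.*

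A nonempty subset of an $\varepsilon$-cluster is an $\varepsilon'$-cluster for every $\varepsilon'\ge\varepsilon$.

Clusters can also be restricted. Suppose that $I\subseteq J$ and that $y_{J\setminus I}=\bar y$ for all $y\in N$. Then $\{y_I:y\in N\}$ is an $\varepsilon$-cluster on $I$, with parameters $b-\gamma\bar y$ and $\tau-\Xi\bar y$, and it has the same dimension as $N$.

**Definition 4.** *An admissible set $J$ is* $\varepsilon$-degenerate *if some $\varepsilon$-cluster on $J$ has dimension greater than $|J|/4$. It is* $\varepsilon$-clean *if none of its subsets, including $J$ itself, is $\varepsilon$-degenerate.*

The empty set is not degenerate. Whether $J$ is degenerate depends only on the columns indexed by $J$.

### 3.1 Dimension of Clusters

We need a higher-dimensional isolation lemma, in the spirit of [18, 5, 20], with good dependence on the dimension. Its proof uses the monotonicity of subgradients, as in Minty [16].

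**Lemma 1.** *Let $Z$ be a nonempty finite set, let $p:Z\to\{0,1\}^r$ and $\psi:Z\to\mathbb R$, and let $\mu>0$. For $v\in\mathbb R^r$, let $Z(v)$ be the set of $z$ at which $\psi(z)+v^\top p(z)$ is within $\mu$ of its minimum. Then*

$$E=\{v\in[-1,1]^r:\ \dim p(Z(v))=r\}$$

*has volume at most $(9r\sqrt\mu)^r$.*

*Proof.* For $v\in E$, let $K(v)=\operatorname{conv}p(Z(v))$. This is a full-dimensional integral polytope, so its volume is at least $1/r!$.

Let $v,v'\in E$, $z\in Z(v)$ and $z'\in Z(v')$. Adding the two near-optimality inequalities gives $(v-v')^\top(p(z)-p(z'))\le2\mu$. By linearity,

$$(v-v')^\top(a-a')\le2\mu\qquad\text{for all }a\in K(v),\ a'\in K(v').$$

If the translates $K(v)-v$ and $K(v')-v'$ intersect, we may take $a-a'=v-v'$, and so $\|v-v'\|_2\le\sqrt{2\mu}$.

All these translates lie in $[-1,2]^r$. Hence a subset of $E$ whose pairwise distances exceed $\sqrt{2\mu}$ has at most $3^rr!$ points. The cubes of side $2\sqrt{2\mu}$ centered at the points of a maximal such subset cover $E$. Their total volume is at most $3^rr!\,(2\sqrt{2\mu})^r\le(9r\sqrt\mu)^r$. ■

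**Proposition 2.** *Let $\theta\in(0,1]$ and*

$$\varepsilon=\frac{\theta^8}{2^{28}\,n^{10}\,(4\phi)^{2m}}.\tag{1}$$

*Each nonempty admissible set $J$ is $\varepsilon$-degenerate with probability at most $(\theta/n)^{|J|}$.*

*Proof.* Let $s=|J|$ and $r=\lfloor s/4\rfloor+1\le s$. Suppose that $N$ is an $\varepsilon$-cluster on $J$ of dimension at least $r$, with parameters $b,\tau$. Let $Z=\{z\in\mathcal B_J:\gamma z\le b\}$ and choose $y^0\in N$. Also choose $I\subseteq J$ with $|I|=r$ such that the projection of $N$ onto $I$ has dimension $r$. Define

$$\Psi(z)=\max_{i\in[m]}\xi^i(z-y^0).$$

By Definition 3(i), $\Psi\le2\varepsilon$ on $N$. By Definition 3(ii), each $z\in Z$ has an index $i$ with $\xi^iz\ge\tau_i\ge\xi^iy^0-\varepsilon$. Thus $\Psi\ge-\varepsilon$ on $Z$, and the following event occurs:

$(*)$ the points of $Z$ at which $\Psi$ is within $3\varepsilon$ of its minimum over $Z$ have an $r$-dimensional projection onto $I$.

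Since $\gamma$ is deterministic, $Z$ belongs to a deterministic list of at most $2^s$ sets. There are therefore at most $8^s$ triples $(Z,y^0,I)$. Fix one of them and condition on the columns indexed by $J\setminus I$. Because $J$ is admissible, the remaining $mr$ entries have joint density at most $\phi^{mr}$.

Parametrize these entries by $v=(\xi^1_j)_{j\in I}$ and the differences $\xi^i_j-\xi^1_j$, for $i\ge2$ and $j\in I$. This change of variables preserves volume, and the differences lie in $[-2,2]^{(m-1)r}$. We have

$$\Psi(z)=\xi^1(z-y^0)+\max_{i\in[m]}(\xi^i-\xi^1)(z-y^0).$$

Once the differences are fixed, this equals $\psi(z)+v^\top p(z)-v^\top p(y^0)$, where $p$ is the projection onto $I$ and $\psi$ does not depend on $v$. The last term does not depend on $z$. By Lemma 1 with $\mu=3\varepsilon$, the vectors $v$ satisfying $(*)$ have volume at most $(16r\sqrt\varepsilon)^r$. Therefore

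$$\Pr[(*)]\le\phi^{mr}\,4^{(m-1)r}\,(16r\sqrt\varepsilon)^r\le\big(4n(4\phi)^m\sqrt\varepsilon\big)^r=\Big(\frac{\theta}{8n}\Big)^{4r}\le\Big(\frac\theta{8n}\Big)^s.$$

Summing over the triples completes the proof. ■

### 3.2 Size of Clusters

The arguments of this subsection are deterministic. We fix $\varepsilon\in(0,1]$ and an $\varepsilon$-clean set $J$.

We use the base packing theorem of Edmonds [12]. It states that a matroid with ground set $I$ and rank function $\operatorname{rk}$ has $k$ pairwise disjoint bases if and only if

$$|I\setminus I'|\ge k\,(\operatorname{rk}I-\operatorname{rk}I')\qquad\text{for all }I'\subseteq I.$$

**Lemma 2.** *If a random vector $Y$ takes its values in an $\varepsilon$-cluster on $J$, then*

$$4H(Y)\le\sum_{j\in J}H(Y_j).$$

*Proof.* The set $N$ of values that $Y$ takes with positive probability is itself an $\varepsilon$-cluster. We use induction on $|N|$. The case $|N|=1$ is trivial.

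Let $J'\ne\emptyset$ be the set of coordinates that are not constant on $N$. Restricting $N$ to $J'$ gives a cluster on $J'$. Since $J$ is clean, $\dim N\le|J'|/4$.

For $I\subseteq J'$, let $\operatorname{rk}I$ be the dimension of the projection of $N$ onto $I$. This is the rank function of the linear matroid formed by the coordinate functionals on the span of $N-N$. We have $|J'|\ge4\operatorname{rk}J'$. Choose an inclusion-minimal nonempty $I\subseteq J'$ with $|I|\ge4\operatorname{rk}I$.

Every proper subset $I'$ of $I$, including the empty set, satisfies $|I'|\le4\operatorname{rk}I'$. Hence $|I\setminus I'|\ge4(\operatorname{rk}I-\operatorname{rk}I')$, and the matroid restricted to $I$ has four disjoint bases.

For each such basis $B$, the vector $Y_I$ is an affine function of $Y_B$, so $H(Y_I)\le\sum_{j\in B}H(Y_j)$. Summing over the four bases gives

$$4H(Y_I)\le\sum_{j\in I}H(Y_j).\tag{2}$$

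Since $Y_I$ is not constant, conditioning on any of its values strictly reduces the set of possible values of $Y$. The induction hypothesis gives

$$4H(Y\mid Y_I)\le\sum_{j\in J\setminus I}H(Y_j\mid Y_I)\le\sum_{j\in J\setminus I}H(Y_j).\tag{3}$$

Adding (2) and (3) proves the claim. ■

It follows that the coordinates can be split into two parts, each of which carries most of the information about a member of the cluster. The derivative formula in the next proof is the one behind the area theorem for erasure channels [1].

**Lemma 3.** *Let $Y$ be uniform on an $\varepsilon$-cluster $N$ on $J$. There is a set $I\subseteq J$ with*

$$H(Y\mid Y_I)+H(Y\mid Y_{J\setminus I})\le\tfrac18\log|N|.$$

*Proof.* Let $I_\lambda$ contain each element of $J$ independently with probability $\lambda$. Put $h(\lambda)=\mathbb E\,H(Y\mid Y_{I_\lambda})$, where the expectation is over $I_\lambda$. This is a polynomial in $\lambda$, and

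$$-h'(\lambda)=\sum_{j\in J}\mathbb E\big[H(Y\mid Y_{I_\lambda\setminus\{j\}})-H(Y\mid Y_{I_\lambda\cup\{j\}})\big]=\sum_{j\in J}\mathbb E\,H(Y_j\mid Y_{I_\lambda\setminus\{j\}}).$$

The quantity $H(Y_j\mid Y_{I_\lambda})$ vanishes when $j\in I_\lambda$. Consequently,

$$-(1-\lambda)h'(\lambda)=\mathbb E\sum_{j\in J}H(Y_j\mid Y_{I_\lambda})\ge4h(\lambda),$$

where we applied Lemma 2 to the conditional distributions of $Y$.

Thus $h(\lambda)/(1-\lambda)^4$ is nonincreasing on $[0,1)$, and $h(1/2)\le h(0)/16=\frac1{16}\log|N|$. The set $I_{1/2}$ and its complement have the same distribution, so some outcome of $I_{1/2}$ satisfies the claim. ■

The next lemma uses the fact that $\mathcal B_J$ is a product set.

**Lemma 4.** *Let $0<\delta\le\varepsilon$, and let $N$ be a $\delta$-cluster on $J$. There is a $2\delta$-cluster $N'$ on $J$ with*

$$|N'|\ge\frac{|N|^{3/2}}{8\,(3n/\delta)^m}.$$

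*Proof.* Let $b,\tau$ be the parameters of $N$. Take $I$ from Lemma 3 and put $\bar I=J\setminus I$. For $y\in N$, let $\nu(y)$ and $\bar\nu(y)$ be the numbers of members of $N$ that agree with $y$ on $I$ and on $\bar I$, respectively.

Lemma 3 says that the average of $\log\nu(y)+\log\bar\nu(y)$ over $N$ is at most $\frac18\log|N|$. By Markov's inequality, there is a set $N^*\subseteq N$ with $|N^*|\ge|N|/2$ on which both $\nu$ and $\bar\nu$ are at most $|N|^{1/4}$.

Cover $[-n,n]^m$ by at most $Q=(3n/\delta)^m$ disjoint half-open boxes of side $\delta$. By the Cauchy–Schwarz inequality, at least $|N^*|^2/Q$ ordered pairs $(y,y')\in N^*\times N^*$ have $\Xi y_I$ and $\Xi y'_I$ in the same box. By symmetry, at least half of them also satisfy $\gamma y_I\le\gamma y'_I$.

For each of these at least $|N|^2/(8Q)$ pairs, form $z=y_I+y'_{\bar I}\in\mathcal B_J$. Then

$$\gamma z\le\gamma y'\le b,\qquad\|\Xi z-\tau\|_\infty\le\|\Xi y_I-\Xi y'_I\|_\infty+\|\Xi y'-\tau\|_\infty\le2\delta.$$

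These vectors form a $2\delta$-cluster $N'$ with the same parameters $b,\tau$. Each $z$ determines $y_I$ and $y'_{\bar I}$, so it arises from at most $|N|^{1/4}\cdot|N|^{1/4}$ pairs. The bound follows. ■

**Proposition 3.** *If $\varepsilon\in(0,1]$ and $J$ is $\varepsilon$-clean, then $\pi(J)\le128R^{3m}$, where $R=12n^3/\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/(2n^2)$, so that $R=6n/\delta$. We first show that every $\delta$-cluster $N_0$ on $J$ satisfies

$$|N_0|\le128R^{2m}.\tag{4}$$

Let $\kappa=\lceil2\log n\rceil$. Then $2^\kappa\delta\le\varepsilon$ and $(3/2)^\kappa\ge n$. Applying Lemma 4 repeatedly gives $2^i\delta$-clusters $N_i$, for $i\le\kappa$, with $|N_{i+1}|\ge|N_i|^{3/2}/(8R^m)$.

The numbers $e_i=\log|N_i|-2\log(8R^m)$ therefore satisfy $e_{i+1}\ge\frac32e_i$. Since $|N_\kappa|\le2^n$, we have $e_\kappa\le n$. It follows that $e_0\le1$, which is (4).

We now count minimal vectors. Suppose first that $D<2n/\delta$. Then $\lfloor D\Xi\rfloor y$ takes at most $(2nD+1)^m\le R^{2m}$ values. Each value occurs in at most one minimal vector, and the claim follows.

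Suppose instead that $D\ge2n/\delta$, and put $\tilde\Xi=\lfloor D\Xi\rfloor/D$. For binary $y$,

$$\tilde\Xi y\le\Xi y\le\tilde\Xi y+(\delta/2)\mathbf 1.$$

Choose one solution $y\in\mathcal B_J$ for each minimal vector. Cover $[-n,n]^m$ by at most $R^m$ half-open boxes of side $\delta/2$. Consider a box with lower corner $\tau$, and let $N$ be the set of chosen solutions with $\tilde\Xi y$ in that box. If $N$ is nonempty, let $y^*$ maximize $\gamma y$ over $N$ and put $b=\gamma y^*$.

Every $y\in N$ has $\gamma y\le b$ and $\|\Xi y-\tau\|_\infty\le\delta$. If some $z\in\mathcal B_J$ had $\gamma z\le b$ and $\Xi z<\tau$, then $\gamma z\le\gamma y^*$ and $\tilde\Xi z<\tilde\Xi y^*$. This would contradict the minimality of $Cy^*$. Thus $N$ is a $\delta$-cluster, and summing (4) over the boxes completes the proof. ■

### 3.3 The Hereditary Pareto Number

**Theorem 1.** *If $C$ is $\phi$-smooth, then for every integer $q\ge1$,*

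$$\big(\mathbb E\,\Pi(C)^q\big)^{1/q}\le2^{130qm}\,(4\phi)^{6m^2}\,n^{39m}.$$

*Proof.* Let $\theta=2^{-q}$, define $\varepsilon$ by (1), and let $R=12n^3/\varepsilon$. Call a collection of nonempty admissible sets *separated* if no group meets two of them. Choose a maximal separated collection of $\varepsilon$-degenerate sets, and let $\ell$ be the sum of their sizes. These sets meet exactly $\ell$ groups.

Given an admissible set $J$, delete its elements in those groups. At most $\ell$ elements are deleted, and by maximality the remaining set $J_0$ is $\varepsilon$-clean. Every minimal vector for $J$ is the sum of a minimal vector for $J_0$ and some of the deleted columns. Hence $\pi(J)\le2^\ell\pi(J_0)$, and Proposition 3 gives

$$\Pi(C)\le2^\ell\cdot128R^{3m}.$$

Next,

$$2^{q\ell}\le\sum_{\mathcal J}\ \prod_{J\in\mathcal J}\theta^{-|J|}\,\mathbf 1[J\text{ is }\varepsilon\text{-degenerate}],$$

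where the sum runs over all separated collections $\mathcal J$, including the empty one. The events within each product are independent, because they depend on different groups. By Proposition 2, the expectation of the right-hand side is at most

$$\prod_{\emptyset\ne J\subseteq[n]}\big(1+n^{-|J|}\big)\le\exp\big((1+1/n)^n-1\big)<6.$$

Therefore $(\mathbb E\,\Pi(C)^q)^{1/q}\le768R^{3m}$. Substituting $R\le2^{32+8q}n^{13}(4\phi)^{2m}$ gives the stated bound. ■

**Remark 1.** The Nemhauser–Ullmann algorithm [19] computes the minimal vectors for $J\cap[j]$ from those for $J\cap[j-1]$. If $j\in J$, it adds their translates by $C^j$ and discards the nonminimal vectors. The follower's optimal value for any right-hand side can be read from the last list. For admissible $J$, no list has more than $\Pi(C)$ entries. Thus, for fixed $m$, Theorem 1 gives a polynomial bound on the expected running time at the *worst* decision of the leader.

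## 4 Extended Formulations

The formulations in [21] require every member of a fixed list of improving moves to be infeasible. We use a similar disjunction, but the list consists of variables and can adapt to $x$. Additional constraints ensure that the list dominates every alternative available to the follower.

Fix a list length $T\ge1$. Let $\Lambda$ be the sum of the absolute values of the entries of $C$, and let $a^i$ be the $i$th row of $A$. Choose

$$M\ge3\Lambda+1+\max\{|d_i-a^ix|:\ i\in[m],\ x\in\mathcal X\}.$$

Such a number can be computed by linear programming.

For $0\le j\le n$ and $t\in[T]$, we introduce continuous vectors $v^{jt}\in[-\Lambda,\Lambda]^{m+1}$, with components indexed by $0,\dots,m$. We also introduce binary variables $\omega^{je}_{tt'}$ and $z_{it}$. The formulation $(\mathrm{BP}^T)$ is

$$
\begin{aligned}
\max\ \ &\alpha^1x+\alpha^2y\\
\text{s.t.}\ \ &x\in\mathcal X,\quad y\in\mathcal S(x),&&&&\text{(a)}\\
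&v^{0t}=\mathbf 0&&\forall t\in[T],&&\text{(b)}\\
&v^{jt'}\le v^{j-1,t}+e\,u_jC^j+M(1-\omega^{je}_{tt'})\mathbf 1&&\forall j\in[n],\ e\in\{0,1\},\ t,t'\in[T],&&\text{(c)}\\
&\textstyle\sum_{t'\in[T]}\omega^{je}_{tt'}=1&&\forall j\in[n],\ e\in\{0,1\},\ t\in[T],&&\text{(d)}\\
&v_0^{nt}+\beta y\ge-M(1-z_{0t})&&\forall t\in[T],&&\text{(e)}\\
&a^ix+v_i^{nt}\ge d_i+1-M(1-z_{it})&&\forall i\in[m],\ t\in[T],&&\text{(f)}\\
&\textstyle\sum_{i=0}^mz_{it}\ge1&&\forall t\in[T].&&\text{(g)}
\end{aligned}
$$

In addition to (a), it has $O(mnT^2)$ variables and constraints. By the choice of $M$, constraints (c), (e) and (f) are redundant when the corresponding $\omega$ or $z$ variable is zero. Let $\mathcal F^T$ be the projection of the feasible region of $(\mathrm{BP}^T)$ onto $(x,y)$.

**Proposition 4.** *Under Assumptions 1 and 2, $\mathcal F^T\subseteq\mathcal F$ for every $T$. Equality holds if $T\ge\Pi(C)$.*

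*Proof.* Consider a feasible solution of $(\mathrm{BP}^T)$, and let $\bar y\in\mathcal S(x)$. Since $\bar y_ju_j=\bar y_j$, induction on $j$ using (b)–(d) with $e=\bar y_j$ shows that for each $j$ there is a $t$ with $v^{jt}\le C\bar y_{[j]}$.

Take such a $t$ for $j=n$. Since $\bar y$ is feasible, $a^ix+v_i^{nt}\le d_i$ for all $i\in[m]$. Thus (f) forces $z_{it}=0$ for all $i\in[m]$, and (g) forces $z_{0t}=1$. By (e),

$$-\beta y\le v_0^{nt}\le-\beta\bar y.$$

As $\bar y$ was arbitrary, $y\in\mathcal R(x)$.

Conversely, let $T\ge\Pi(C)$ and $(x,y)\in\mathcal F$, and let $J$ be the support of $u$. Each set $J\cap[j]$ is admissible. We can therefore let $v^{j1},\dots,v^{jT}$ list all its minimal vectors, with repetitions if necessary.

Each vector $v^{j-1,t}+e\,u_jC^j$ equals $C\bar y$ for some $\bar y\in\mathcal B_{J\cap[j]}$, so it is componentwise at least some $v^{jt'}$. Hence (b)–(d) can be satisfied.

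Finally, each $v^{nt}$ equals $C\bar y$ for some binary $\bar y\le u$. If $\bar y\in\mathcal S(x)$, then $\beta\bar y\le\beta y$, and we set $z_{0t}=1$. Otherwise $\bar y$ violates some row $i$. By Assumption 1 the violation is at least one, and we set $z_{it}=1$. ■

**Theorem 2.** *Fix $m$. Suppose that Assumptions 1 and 2 hold and that $C$ is $\phi$-smooth. The leader's data may depend arbitrarily on $C$.*

*(i) Let $\rho\in(0,1)$ and $T=\lceil2^{130m}(4\phi)^{6m^2}n^{39m}/\rho\rceil$. Then $(\mathrm{BP}^T)$ can be constructed in time polynomial in the encoding length of the instance, $\phi$ and $1/\rho$. With probability at least $1-\rho$, we have $\mathcal F^T=\mathcal F$ simultaneously for all leader's data.*

*(ii) There is an algorithm with an* NP *oracle that solves every instance of* (BP) *correctly. If the encoding length of the random instance is always at most $L$, its expected running time is polynomial in $L$ and $\phi$.*

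*Proof.* (i) By Theorem 1 and Markov's inequality, $\Pi(C)\le T$ with probability at least $1-\rho$. This event does not involve the leader's data, and Proposition 4 applies.

(ii) For $T$ given in unary, deciding whether $\Pi(C)>T$ is in NP. Indeed, one can guess an admissible set and run the algorithm of Remark 1, accepting as soon as a list of minimal vectors has more than $T$ entries.

By doubling $T$ and querying the oracle, we find $T$ with $\Pi(C)\le T<2\Pi(C)$. We then solve the bounded MILP $(\mathrm{BP}^T)$ with the oracle. The result is correct by Proposition 4. The running time is polynomial in $L$ and $\Pi(C)$, and Theorem 1 bounds its expectation. ■

**Remark 2.** Theorem 2 also covers the pessimistic problem when $\beta$ and $\alpha^2$ are deterministic and $G$ is perturbed. Scale $\alpha^2$ to be integral and replace $\beta$ by $(1+\|\alpha^2\|_1)\beta-\alpha^2$. The new reaction set consists of the original optimal reactions that are worst for the leader, and the new matrix is still $\phi$-smooth.

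**Remark 3.** The perturbed problem remains NP-hard, since the leader alone can encode any binary integer program. Moreover, we cannot allow two deterministic rows. One could then take an arbitrary knapsack interdiction instance and append a perturbed constraint that is never binding.

## 5 Followers With Linked Variables

Theorem 2 is not a formal consequence of the smoothed tractability of the follower's problem. If the leader can tie variables together, then sums of random coefficients can imitate any prescribed numbers.

We use a theorem of Lueker [15]. There is a constant $c_0$ with the following property. If $0<\delta\le1/2$ and $K\ge c_0\log(1/\delta)$, then with probability at least $1-\delta$, a sample of $K$ independent uniform numbers from $[-1,1]$ has a subset sum within $\delta$ of every point of $[-1/2,1/2]$.

**Theorem 3.** *Consider* (BP) *with $m=1$, singleton groups and a $1$-smooth matrix $C$. Allow the follower additional deterministic constraints of the forms $y_i\le y_j$ and $y_j-y_i\le1-u_i$. Suppose that a polynomial-time algorithm maps such instances to MILPs and, for every choice of the leader's data as a function of $C$, preserves the optimal value with probability at least $3/4$. Then the polynomial hierarchy collapses.*

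*This holds even for a class of instances in which the follower's problem is solvable in expected polynomial time for every $u$ chosen independently of the noise.*

*Proof.* We reduce from knapsack interdiction. Its input consists of positive integer row vectors $b,w,p$ of length $s$ and nonnegative integers $B,W_0,P$. It asks whether some $u\in\{0,1\}^s$ with $b(\mathbf 1-u)\le B$ satisfies

$$\max\{py:\ wy\le W_0,\ y\le u,\ y\in\{0,1\}^s\}\le P.$$

This problem is $\Sigma_2^p$-complete [9].

Let $W=\max_jw_j$, $\delta=1/(100sW)$ and $K=\lceil c_0\log(1/\delta)\rceil$. Let $D$ be the least power of two that is at least $(3K+1)/\delta$.

For $j\in[s]$ and $l\in[3K]$, add a follower's variable $y_{jl}$ with profit zero and availability $u_{jl}$. Impose $y_{jl}\le y_j$ and $y_j-y_{jl}\le1-u_{jl}$. Together with $y_{jl}\le u_{jl}$, these constraints give $y_{jl}=u_{jl}y_j$.

Give $y_j$ and $y_{jl}$ the weights $\lfloor D\xi_j\rfloor$ and $\lfloor D\xi_{jl}\rfloor$, where all the $\xi$'s are independent and uniform on $[-1,1]$. These weights can be sampled with polynomially many fair coins. The effective weight of item $j$ is

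$$\hat w_j(u)=\lfloor D\xi_j\rfloor+\sum_l\lfloor D\xi_{jl}\rfloor u_{jl}.$$

Set the capacity to $\lfloor D(W_0+\frac12)/(2W)\rfloor$. The leader maximizes $-\sum_jp_jy_j$, subject to the original budget constraint and the linear constraints

$$\Big|\frac{\hat w_j(u)}D-\frac{w_j}{2W}\Big|\le4\delta\qquad\forall j\in[s].\tag{5}$$

For each $j$, split the numbers $\xi_{jl}$ into three batches of size $K$. Apply Lueker's theorem to each batch with the target $\frac13(w_j/(2W)-\xi_j)\in[-1/2,1/2]$. Rounding contributes an error of at most $(3K+1)/D\le\delta$. Thus (5) is satisfiable with probability at least $1-3s\delta\ge0.97$.

Constraints (5) involve only the new variables $u_{jl}$. Under (5), the total error in any scaled sum of weights is at most $4s\delta<1/(4W)$. The follower's knapsack constraint is then equivalent to $\sum_jw_jy_j\le W_0$. Hence, whenever (5) is satisfiable, the original answer is yes if and only if $\eta^*\ge-P$.

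Applying the supposed algorithm gives a randomized polynomial-time reduction from a $\Sigma_2^p$-complete problem to MILP feasibility, correct with probability at least $0.72$. It follows that $\mathrm{coNP}\subseteq\mathrm{BP}\cdot\mathrm{NP}=\mathrm{AM}$, which collapses the polynomial hierarchy [6].

For the last assertion, fix $u$. The effective weights are then independent and have the form $\lfloor(3K+1)D\,\xi'_j\rfloor$, where $\xi'_j\in[-1,1]$ has density at most $3K+1$. Remark 1 applies to the resulting knapsack problem on $s$ items. ■

## 6 Concluding Remarks

For binary followers with a fixed number of constraints and leader-controlled bounds, the obstruction to compact single-level reformulation is unstable. After inverse-polynomial noise is added to all but one of the follower's rows, a polynomial-size MILP describes the bilevel feasible set exactly with high probability, whatever the leader's data. The formulations $(\mathrm{BP}^T)$ are always inner approximations, so they complement the outer approximations of [21].

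The exponents in Theorem 1 are large, and we make no claim that $(\mathrm{BP}^T)$ is computationally competitive. The true order of $\mathbb E\,\Pi(C)$ is open even for $m=1$. It would also be interesting to know which combinatorial constraints can be added to the follower's problem without losing the result. Theorem 3 excludes constraints that tie arbitrary sets of variables together. A natural next case is a spanning tree follower with one perturbed budget constraint.
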